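# Minimum Width of Complex-Valued ReLU Networks for Indoor Positioning from Noiseless CSI

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how narrow a complex-valued neural network (CVNN) can be when it estimates a 2D position from channel state information (CSI). We consider fully connected networks of unrestricted depth with the split ReLU activation, and noiseless CSI that is an injective Lipschitz function of the position. For any number of antennas and subcarriers, one neuron per layer fits every finite training set, two make the mean square error (MSE) arbitrarily small, and three make the worst-case error arbitrarily small. The last two widths cannot be reduced. On a three-path channel in a large room, one neuron fewer is asymptotically no better than reporting the center of the room. For bi-Lipschitz CSI, width two and depth $T$ give MSE $O(T^{-2}\log^5T)$. In the worst case over such channels, no wider fully connected ReLU network with as many parameters improves on this by more than the logarithmic factor. We also prove that the only continuous injective maps of a planar domain that width-one CVNNs can approximate in measure are $z\mapsto az+b$. Finally, the minimum width for $L^s$ approximation, $1\le s<\infty$, of maps from a cube in $\mathbb C^n$ to $\mathbb C^m$ is exactly $\max\{n,m,2\}$. The results concern the existence of networks and do not address training.

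## I. Introduction

Indoor positioning by fingerprinting learns a map from CSI to the position of a user. Yu, Liu, and Chen [1] trained a CVNN for this task by federated learning, with the two coordinates given by the real and imaginary parts of one output neuron. They reported an error up to 36% below that of a real-valued neural network (RVNN). They also argued that a CVNN needs fewer neurons, since each neuron carries two quantities. Their fully connected layers have 64 and 32 neurons. We ask how far the number of neurons per layer can be reduced.

A number of works have studied the minimum width of RVNNs with $d_x$ inputs and $d_y$ outputs. The authors in [2] placed it between $d_x+1$ and $d_x+d_y$ for uniform approximation with ReLU. In [3], the authors introduced an encoder-decoder construction for $L^s$ approximation. On a cube, the exact $L^s$ value is $\max\{d_x,d_y,2\}$, as shown in [4] for leaky ReLU and in [5] for ReLU. For CVNNs, the authors in [6] treated general activations in the uniform norm, and the smallest sufficient width that they obtained is $n+m+1$. However, the construction in [5] uses oblique projections that a complex layer cannot generally perform. Moreover, all these widths grow with the input dimension, which is in the hundreds in [1].

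Other works exploit low-dimensional data. A generic linear map is injective on a set of box dimension $d$ when it has more than $2d$ real outputs [7], and is injective almost everywhere when it has more than $d$ [8]. The authors in [9], [10] obtained approximation rates governed by $d$. Optimal rates for very deep RVNNs on cubes appear in [11], [12]. However, the embedding theorems control only the first layer, and the rates in [9], [10] do not identify the least width. To reach that width, a network must do all its nonlinear processing without a spare neuron.

The main contribution of this work is a set of matching upper and lower bounds for fully connected CVNNs with the activation used in [1]. Our results are as follows.

- For noiseless, injective, Lipschitz CSI, width one interpolates any finite training set, width two gives arbitrarily small MSE, and width three gives arbitrarily small worst-case error. A three-path channel shows that two and three cannot be reduced.
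- For bi-Lipschitz CSI, width two attains, up to a logarithmic factor, the best worst-case tradeoff between MSE and parameter count among fully connected real or complex ReLU networks.
- Although width one interpolates all finite data, it cannot approximate any continuous injective map of a planar domain other than $az+b$. This obstruction disappears if the input is split into its real and imaginary parts.
- The minimum width for $L^s$ approximation on a cube is $\max\{n,m,2\}$. Hence, complex neurons halve the minimum width of [5] in every case except $n=m=1$, where they save nothing.

Section II states the model and the problem. Section III builds the network components, and Section IV analyzes their performance. Section V treats the three-path channel, and Section VI concludes. The longer proofs are in the Appendix.

## II. System Model and Problem Formulation

### A. CSI and Network Models

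We identify the plane with $\mathbb C$ and write $\langle z,z'\rangle=\Re(\bar zz')$ and $x_+=\max\{x,0\}$. A user has position $p$ in a compact set $\Omega\subset\mathbb C$, distributed according to a Borel probability measure $\rho$. Its CSI is a vector $h(p)\in\mathbb C^n$, where $n$ is the number of antennas times the number of subcarriers.

The activation is the split ReLU of [1], applied to each neuron:
$$\phi(z)=(\Re z)_++i(\Im z)_+.\tag{1}$$
A CVNN of width $w$ and depth $T$ is a map
$$f=A_{T+1}\circ\phi\circ A_T\circ\cdots\circ\phi\circ A_1,\tag{2}$$
where the $A_t$ are complex-affine and every hidden layer has at most $w$ neurons. There are no skip connections.

### B. Problem Formulation

The best MSE and the best worst-case error at width $w$ are
$$J_w=\inf_f\int_\Omega|f(h(p))-p|^2\,d\rho(p),\qquad E_w=\inf_f\max_{p\in\Omega}|f(h(p))-p|,\tag{3}$$
where $f:\mathbb C^n\to\mathbb C$ ranges over CVNNs of width $w$ and any depth. When $\rho$ is the empirical distribution of a training set, the first objective is that of [1] for a common model. We seek the least widths at which these errors vanish.

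## III. Components of the Proposed Narrow CVNN

In this section, we construct five components. A network *realizes* a map if, for any given compact set, its weights can be chosen to agree with the map on that set. Such networks can be composed without increasing the width.

### A. Projection Layer

The first component is a complex version of the projection lemma in [5].

**Lemma 1.** *Let $\ell:\mathbb C^w\to\mathbb C$ be complex-linear, $\ell(v)=1$, and $t\in\mathbb R$. One layer of width $w$ realizes*
$$z\mapsto z-(\Re\ell(z)-t)_+\,v.\tag{4}$$

*Proof.* Use a basis consisting of $v$ and a basis of $\ker\ell$. For large $S$, apply $\zeta\mapsto t+iS-\phi(t+iS-\zeta)$ to the first coordinate. This replaces $\Re\zeta$ by $\min\{\Re\zeta,t\}$. The other coordinates pass unchanged through $\zeta\mapsto\phi(\zeta+S+iS)-S-iS$. ∎

In particular, one layer can project a neuron orthogonally onto any half-plane, or replace it by its real or imaginary part. Directly from (1), two layers can clip neurons to axis-parallel squares on the whole space.

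### B. Transfer Block

Throughout, piecewise affine functions are continuous and have finitely many pieces.

**Lemma 2.** *Let $j\ne k$, and let $\gamma:\mathbb R\to\mathbb C$ be piecewise affine with $r$ pieces. Then $r$ layers of width $w$ realize the map that sets $x=\Re z_j$ to zero, adds $\gamma(x)$ to $z_k$, and changes nothing else. The same holds for $x=\Im z_j$.*

*Proof.* Let $t_2<\dots<t_r$ be the breakpoints, and let $t_1$ lie below them and below all values of $x$. Let $\alpha_l$ be the slope of $\gamma$ to the right of $t_l$. For $l=r,\dots,1$, apply (4) with $\ell(z)=z_j$, $t=t_l$, and $v=e_j-\alpha_le_k$. At the end, $\Re z_j=t_1$ and $z_k$ has increased by $\gamma(x)-\gamma(t_1)$. A translation finishes the construction. Rotating $z_j$ gives the imaginary case. ∎

If one of two neurons is zero, two transfers and a swap act on the other as
$$x+iy\mapsto\gamma(x)+\gamma'(y),\tag{5}$$
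and leave the first at zero. The depth is the total number of pieces of $\gamma$ and $\gamma'$.

### C. Interpolation and Lookup Blocks

**Lemma 3.** *For distinct $z_1,\dots,z_N\in\mathbb C^n$ and arbitrary $y_1,\dots,y_N\in\mathbb C$, a CVNN of width one and depth at most $6N+1$ maps every $z_j$ to $y_j$.*

**Lemma 4.** *Let $M\ge2$ be an integer. Let $k_1,\dots,k_N$ be distinct integers in $[0,M)$, and let $v_1,\dots,v_N$ be integers in $[0,M)$. A CVNN of width two and depth $O(\sqrt N\log^2M)$ maps every $k_j$ to $k_j+Mv_j$.*

*Proof.* See Appendix A for both lemmas. ∎

Folding the real line, which is one step in Lemma 3, was used at width one in [4] through an additional absolute-value activation. Lemma 4 fits the grouping idea of [13] and the bit extraction of [14] into two complex neurons.

### D. Small-Amplitude Register

The last component computes a function in the imaginary part of a neuron whose real part is in use.

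**Lemma 5.** *Let $\mathcal K\subset\mathbb C^{w-1}\times\mathbb R$ be compact, $g:\mathcal K\to\mathbb R$ continuous, and $\delta>0$. For some $\varepsilon>0$, a CVNN of width $w$ maps each $(z,x)\in\mathcal K$ to $(z,x'+i\varepsilon y)$, where $x',y$ are real, $|x'-x|\le\delta$, and $|y-g(z,x)|\le\delta$.*

*Proof.* By [2, Prop. 3], $g$ is a uniform limit of max-min strings. These are obtained from an affine function by finitely many updates $y\leftarrow\max\{y,\Lambda\}$ or $y\leftarrow\min\{y,\Lambda\}$, with $\Lambda$ real-affine. We may start from $y=0$, since $\min\{\max\{0,\Lambda\},\Lambda\}=\Lambda$.

Write $\Lambda=\alpha x+\Re(b^{\mathsf T}z)+\beta$, and write the last neuron as $\zeta=x+i\varepsilon y$. Apply (4) with
$$\ell=(\alpha+i/\varepsilon)\zeta+b^{\mathsf T}z,\qquad t=-\beta,\qquad v=(\alpha+i/\varepsilon)^{-1}e_w.$$
This fixes $z$ and gives
$$(x,y)\mapsto(x,y)+\frac{(\Lambda-y)_+}{1+\varepsilon^2\alpha^2}\,(-\varepsilon^2\alpha,\,1).$$
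As $\varepsilon\to0$, this tends locally uniformly to $(x,\max\{y,\Lambda\})$. Negating $\ell,t,v$ gives the minimum. Fix a string within $\delta/2$ of $g$, and then take $\varepsilon$ small. ∎

## IV. Performance Analysis

### A. Positioning Error of Narrow CVNNs

We use the following assumptions.

**Assumption 1.** The map $h:\Omega\to\mathbb C^n$ is Lipschitz and injective.

**Assumption 2.** There is $c_0>0$ such that $\|h(p)-h(p')\|\ge c_0|p-p'|$ on $\Omega$.

**Theorem 1.** *Under Assumption 1, $J_2=0$ and $E_3=0$. If Assumption 2 also holds, then for every $T\ge2$ some CVNN of width two and depth at most $T$ satisfies*
$$\int_\Omega|f(h(p))-p|^2\,d\rho\le C\,\frac{\log^5T}{T^2}.\tag{6}$$
*Here, $C$ depends only on $n$, the diameter of $\Omega$, $c_0$, and the Lipschitz constant of $h$.*

*Proof.* See Appendix B. ∎

Theorem 1 shows that the required width does not depend on the number of antennas or subcarriers. The next theorem shows that wider layers cannot improve the exponent in (6). It adapts the VC-dimension argument of [11], [15] to positioning.

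**Theorem 2.** *Let $\rho$ be uniform on $\Omega=[0,1]^2$. There is $c>0$ such that, for every integer $W\ge1$, some $h:\Omega\to\mathbb C$ satisfies*
$$\tfrac23|p-p'|\le|h(p)-h(p')|\le2|p-p'|$$
*and forces MSE at least $c/W^2$ on every fully connected CVNN or ReLU RVNN with at most $W$ real weights and biases.*

*Proof.* See Appendix C. ∎

### B. One Neuron per Layer and Universal Approximation

By Lemma 3, width one has zero loss on every finite training set with distinct CSI samples. It can nevertheless fail on a continuum, even when the first layer loses no information.

**Theorem 3.** *Let $D\subset\mathbb C$ be open and connected, and let $g:D\to\mathbb C$ be continuous and injective. If a sequence of width-one CVNNs converges to $g$ in Lebesgue measure on $D$, then $g(z)=az+b$ for some $a,b\in\mathbb C$.*

*Proof.* See Appendix D. ∎

For example, $J_1>0$ when $h(p)=\bar p$ and $\rho$ is uniform on a square. Theorem 3 also settles the exceptional case of the next result.

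**Theorem 4.** *Let $1\le s<\infty$, and let $\mu$ be a finite Borel measure on $\mathbb C^n$. Every map in $L^s(\mu;\mathbb C^m)$ is an $L^s$ limit of bounded CVNNs of width $\max\{n,m,2\}$. For Lebesgue measure on the unit cube, CVNNs of any smaller width are not dense.*

**Proposition 1.** *For $1\le s<\infty$, the maps $z\mapsto f(\Re z,\Im z)$, with $f:\mathbb C^2\to\mathbb C$ a CVNN of width one, are dense in $L^s([0,1]^2;\mathbb C)$.*

*Proof.* See Appendix E for both results. ∎

Thus, at width one, separating the real and imaginary parts of the input strictly increases what the network can approximate.

Theorem 4 also describes noisy CSI. For any joint distribution of a bounded position $p$ and a CSI vector $H$, and any $w\ge2$,
$$\inf_{f\text{ of width }w}\mathbb E|f(H)-p|^2=\inf_{A\in\mathbb C^{w\times n}}\mathbb E\big|\,\mathbb E[p\mid AH]-p\,\big|^2.$$
Indeed, every such network is a function of some $AH$, and Theorem 4 applies to the distribution of $AH$.

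### C. Implementation and Complexity

A network of width two and depth $T$ has $4n+12T-2$ real parameters. Under Assumptions 1 and 2, a root mean square error $\epsilon$ on a fixed channel is therefore reached with $O(\epsilon^{-1}\log^{5/2}(1/\epsilon))$ parameters.

This count is in real numbers, and the constructions use weights of growing size and precision. We do not claim that gradient descent finds these weights. The results also do not cover the modReLU activation mentioned in [1].

## V. Results for a Three-Path Channel

In this section, we show that the widths in Theorem 1 are necessary on a standard narrowband far-field channel:
$$h(p)=\sum_{l=1}^3\mathbf c_l\,e^{i\langle\kappa_l,p\rangle}.\tag{7}$$
The path responses $\mathbf c_l\in\mathbb C^n$ are linearly independent. The wave vectors $\kappa_l\in\mathbb C$ have equal length and are pairwise nonparallel. Let $\lambda\in\mathbb R^3$ be a unit vector with $\sum_l\lambda_l\kappa_l=0$. We assume that its entries are linearly independent over $\mathbb Q$, which holds for almost all choices of the three path angles.

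If all three numbers $\langle\kappa_l,d\rangle$ lie in $\pi\mathbb Z$, this independence forces $d=0$. Hence, $h$ is a smooth injective immersion, and it satisfies Assumptions 1 and 2 on every square.

**Theorem 5.** *Fix such a channel, and let $\rho$ be uniform on $\Omega=[-R/2,R/2]^2$. As $R\to\infty$,*
$$J_1=(1-o(1))\frac{R^2}{6},\qquad E_2=\frac R{\sqrt2}-O(1).$$

*Proof.* See Appendix F. ∎

The values $R^2/6$ and $R/\sqrt2$ are the errors of always reporting the center of the room. The proof uses only the size of the first layer, so wider later layers do not help. Table I collects the results.

**Table I. Infimum errors on the channel (7)**

| Width | Loss on a finite training set | MSE | Worst-case error |
|---|---|---|---|
| 1 | $0$ | $(1-o(1))R^2/6$ | $R/\sqrt2-O(1)$ |
| 2 | $0$ | $0$ | $R/\sqrt2-O(1)$ |
| 3 | $0$ | $0$ | $0$ |

## VI. Conclusion

We have determined how far the width of a fully connected split-ReLU positioning network can be reduced. Over all noiseless, injective, Lipschitz channels, the minimum is two for arbitrarily small MSE and three for arbitrarily small worst-case error. We have also shown that width one fits all finite data but cannot approximate complex conjugation, and that the minimum width for $L^s$ approximation on a cube is $\max\{n,m,2\}$. Whether networks this narrow can be trained remains open.

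## Appendix

### A. Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* One layer maps the inputs to distinct real numbers $\Re(a^{\mathsf T}z_j)$, for a generic $a$. On the real line, two layers realize
$$x\mapsto x+\alpha(x-t)_+\qquad(\alpha,t\in\mathbb R).\tag{8}$$
To see this, take $t=0$. Projection onto $\{\Re\zeta\le\Im\zeta\}$ fixes $x\le0$ and sends $x>0$ to $x(1+i)/2$. Then apply $\zeta\mapsto\Re((1-i(1+2\alpha))\zeta)$.

The map (8) can move a unique rightmost point anywhere while fixing the others. Move the points one at a time, from right to left, to destinations on the left of all the original points, and then translate. In this way, $2N$ layers assign arbitrary real values to the inputs.

Relabel the distinct targets as $y_1,\dots,y_{N'}$. After a complex-affine change that is undone at the output, assume $|y_j|\le1$ and $\Re y_1>\dots>\Re y_{N'}$. Assign the value $s_j=256^{N'-j}S$, with $S\ge256$, to the inputs whose target is $y_j$.

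We now move $s_j$ to $y_j$, in the order $j=1,\dots,N'$. Projection onto the half-plane
$$\{q:\langle u-u',q-u'\rangle\le0\}\tag{9}$$
sends $u$ to $u'$. If $u'=e^{i\pi/3}u/4$, then $\langle u-u',u'\rangle=|u|^2/16$ and $|u-u'|\le|u|$. Thus, (9) contains the disc $|q|\le|u|/16$. At stage $j$, all other points have modulus at most $s_j/256$. Three such projections therefore move $s_j$ to $-s_j/64$ and fix all other points.

For a fourth projection, take $u=-s_j/64$ and $u'=y_j$. As $S\to\infty$, the direction of $u-u'$ tends to $-1$. For $l<j$, the vector $y_l-y_j$ is fixed and has positive real part. For $l>j$, the direction of $s_l-y_j$ tends to $1$. Hence, for large $S$, (9) contains all other points at every stage. The total depth is at most $1+2N+4N$. ∎

*Proof of Lemma 4.* Put $G=\lceil\sqrt N\rceil$ and $L=\lceil\log_2M\rceil$. Split the sorted keys $k_j$ into at most $G$ consecutive groups with $G$ slots each, some possibly empty. The function
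$$\tau_r(x)=x+2^rM(1-|x|)_+$$
sends $0$ to $2^rM$ and fixes all other integers.

For a given group, run through its slots. In each slot, for $r=0,\dots,L-1$, apply $x\mapsto\tau_r(x-c)+c$. If the slot holds $k_j$ and bit $r$ of $v_j$ is one, take $c=k_j+M(v_j\bmod2^r)$. Otherwise, take $c=M^2$.

Starting from a key $k_j$ of this group, $x$ remains an integer below $M^2$ that is congruent to $k_j$ modulo $M$. Only the steps in its own slot can change it, and they produce $k_j+Mv_j$.

Perform each subtraction and addition of $c$ one bit at a time. This gives a program of $O(GL^2)$ instructions, each of the form $x\leftarrow\tau_r(x)$ or $x\leftarrow x\pm2^eb$ with $b\in\{0,1\}$. Only the successive bits $b_1,b_2,\dots$ depend on the group. Store them as $y=\sum_t2b_t3^{-t}$.

The value $y$ is a piecewise affine function of the key with $O(G)$ pieces, so (5) loads $x+iy$ in $O(G)$ layers. Let $b(y)$ be piecewise affine, equal to $0$ on $[0,1/3]$ and to $1$ on $[2/3,1]$. The two kinds of instruction become
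$$x+iy\mapsto\tau_r(x)+iy,\qquad x+iy\mapsto x\pm2^eb(y)+i\,(3y-2b(y)).$$
Each has the form (5) with $O(1)$ pieces. ∎

### B. Proof of Theorem 1

*1) Choice of the first layer at width two.* By translating and scaling, assume $\Omega\subset[0,1)^2$ and $\|h\|<1$. Fix an integer $B\ge2$ and divide $[0,1)^2$ into $B^2$ equal squares. Let $\mathcal Q$ contain one point of $\Omega$ from each square that meets $\Omega$.

Let $A\in\mathbb C^{2\times n}$ have independent rows, uniform in the unit ball. Let $x_1,\dots,x_4\in[0,B)$ be the real coordinates of $\frac B2\big(Ah(p)+(1+i)\mathbf 1\big)$. Call $(\lfloor x_l\rfloor)_l$ the *cell* of $p$. Since $h$ is Lipschitz, only $O(B^2)$ cells occur.

For each cell that occurs, choose $q\in\mathcal Q$ whose square contains a position with that cell. Write $q(p)$ for the choice made for the cell of $p$. Then $\|A(h(p)-h(q(p)))\|\le C_1/B$, with $C_1$ independent of $A$ and $B$. Consequently,
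$$|p-q(p)|\le D_A(p):=\max\{|p-q|:q\in\mathcal Q,\ \|A(h(p)-h(q))\|\le C_1/B\}.$$

For a unit vector $u$, each entry of $Au$ has density at most $n/\pi$ on $\mathbb C$. Hence, $\mathbb P(\|Au\|\le t)\le n^2t^4$. For every $r>0$, this gives
$$\mathbb E\,D_A(p)^2\le r^2+\frac{n^2C_1^4}{B^4}\sum_{q\in\mathcal Q,\ |p-q|>r}\frac{|p-q|^2}{\|h(p)-h(q)\|^4}.\tag{10}$$

For fixed $r$, injectivity and compactness bound the denominators away from zero. The right side is then $r^2+O(B^{-2})$, uniformly in $p$. Under Assumption 2, take $r=1/B$. There are $O(4^j)$ points of $\mathcal Q$ within distance $2^j/B$ of $p$, so (10) is $O(B^{-2}\log B)$.

We can therefore choose $A$ for each $B$ so that $\int D_A^2\,d\rho\to0$. Under Assumption 2, this integral is $O(B^{-2}\log B)$.

*2) The remaining layers at width two.* Call $p$ *good* if all four $x_l$ have fractional part at most $1-\eta$. On good positions, the floor function agrees with a piecewise affine function with $O(B)$ pieces. Two transfers make the second neuron zero and the first neuron $\xi+i\xi'$, where
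$$\xi=x_1+B\lfloor x_3\rfloor,\qquad \xi'=x_2+B\lfloor x_4\rfloor.$$

On good positions, $x_1+iB\lfloor x_3\rfloor$ is a piecewise affine function of $\xi$ with $O(B)$ pieces. Transfer it to the second neuron. Transfer both parts back, applying the floor to $x_1$. This replaces $\xi$ by $\lfloor\xi\rfloor$. Treat $\xi'$ in the same way. After $O(B)$ layers, we obtain the key
$$k=\lfloor\xi\rfloor+B^2\lfloor\xi'\rfloor<M:=B^4,$$
which identifies the cell.

Let $(a+ib)/B$ be the lower left corner of the square of $q(p)$. Apply Lemma 4 with the value $v=a+Bb$. It produces the integer $u=k+Ma+MBb$ in $O(B\log^2B)$ layers. Finally, output
$$\frac1B\left(\frac{u\bmod MB}{M}+i\left\lfloor\frac u{MB}\right\rfloor\right).$$
On the relevant integers, this is piecewise affine with $O(B)$ pieces. It lies in the square of $q(p)$, so the error on good positions is at most $D_A(p)+\sqrt2/B$.

Clip the output to the unit square. The measure of the other positions tends to zero as $\eta\to0$, and the depth does not depend on $\eta$. This proves $J_2=0$. Taking $B$ of order $T/\log^2T$ gives (6) for large $T$, and a constant network covers the remaining $T$.

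*3) Width three.* Fix $\tau\in\{0,1\}$. We claim that
$$p\mapsto\big(Ah(p),\ \tau\Re p+\Re(a^{\mathsf T}h(p))\big)\in\mathbb C^2\times\mathbb R\tag{11}$$
is injective for almost every $(A,a)\in\mathbb C^{2\times n}\times\mathbb C^n\cong\mathbb R^{6n}$. This is the dimension count of [7].

If $p\ne p'$ have the same image, then $h_j(p)\ne h_j(p')$ for some $j$. The five real equations determine column $j$ of $A$ and one real coordinate of $a_j$. They do so as locally Lipschitz functions of $p$, $p'$, and the other $6n-5$ parameters. Thus, the bad parameters lie in countably many Lipschitz images of subsets of $\mathbb R^{6n-1}$. This proves the claim.

By Fubini's theorem, we may choose one $A$ and two vectors $a,a'$, with $a'$ arbitrarily small, such that (11) is injective for both $(0,a)$ and $(1,a')$. Call these maps $\Phi_0$ and $\Phi_1$. Their inverses are continuous.

The first layer computes $\Phi_0(p)$. Apply Lemma 5 to the last coordinate of $\Phi_1\circ\Phi_0^{-1}$, and replace the third neuron by its imaginary part divided by $\varepsilon$. The state is now uniformly as close to $\Phi_1(p)$ as we wish.

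Extend $\Im\circ\Phi_1^{-1}$ continuously to a compact neighborhood of $\Phi_1(\Omega)$ in $\mathbb C^2\times\mathbb R$, and apply Lemma 5 again. The third neuron becomes $x'+i\varepsilon'y$, where $x'$ is uniformly close to $\Re p+\Re(a'^{\mathsf T}h(p))$ and $y$ is uniformly close to $\Im p$. Copy it to the first neuron, take the real part of one copy and the imaginary part of the other, and output $x'+iy$. Since $a'$ is arbitrarily small, $E_3=0$. ∎

### C. Proof of Theorem 2

Divide $\Omega$ into $N=B^2$ equal squares $Q_j$. For $\sigma\in\{\pm1\}^N$, define
$$g_\sigma(z)=z+\tfrac12\sum_j\sigma_j\operatorname{dist}(z,\mathbb C\setminus Q_j).$$
The perturbation is real, is $\frac12$-Lipschitz, and vanishes outside $\Omega$. Thus, $g_\sigma$ maps $\Omega$ onto itself with Jacobian at least $\frac12$ almost everywhere, and $h=g_\sigma^{-1}$ has the stated constants. The MSE of $f$ is at least $\frac12\int_\Omega|f-g_\sigma|^2$.

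A class of binary functions with $W$ real parameters, computed by at most $t$ arithmetic operations and comparisons, has VC dimension at most $4W(t+2)$ [16, Thm. 8.4]. For each architecture, the tests $\Re(f(z)-z)>0$ therefore have VC dimension $O(W^2)$. There are at most $2^{W+1}$ architectures. Take $B=C_2W$ with a large integer $C_2$. By Sauer's lemma, all these networks together produce at most $2^{N/10}$ sign patterns on any $N$ points.

Choose $\sigma$ uniformly. By Hoeffding's inequality, the probability that some pattern differs from $\sigma$ in fewer than $N/4$ places is at most $2^{N/10}e^{-N/8}\le\frac12$. The expected least number of disagreements is thus at least $N/8$.

Apply this to the centers of the $Q_j$, all shifted by the same $u\in[-\frac1{4B},\frac1{4B}]^2$. Each disagreement gives $|f-g_\sigma|\ge\frac1{8B}$. Integration over $u$ yields
$$\mathbb E_\sigma\inf_f\int_\Omega|f-g_\sigma|^2\ge\frac1{4B^2}\cdot\frac N8\cdot\frac1{64B^2}=\frac1{2048B^2}.$$
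Some $\sigma$ attains at least this value. ∎

### D. Proof of Theorem 3

It suffices to prove that $g$ is complex-affine on every disc whose closure lies in $D$. Rescale such a disc to the unit disc $U$. For sets, $|\cdot|$ denotes area.

*1) Normal form.* The activation is a composition of two orthogonal projections onto half-planes. Conjugation by an invertible complex-affine map preserves this class of projections. Hence, every width-one network has the form
$$f=\mathcal A\circ P_r\circ\cdots\circ P_1,$$
where $\mathcal A$ is complex-affine and $P_j$ projects orthogonally onto a closed half-plane $H_j$ with outer unit normal $\nu_j$. A network with a zero weight is constant, and we then take $r=0$.

Put $U_j=U\cap H_1\cap\dots\cap H_j$. As in [2], $f$ is affine on the convex set $U_r$. We will show that $|U\setminus U_r|\to0$ along the approximating sequence. The maps $\mathcal A$ then converge to $g$ in measure. A subsequence converges almost everywhere, so its coefficients converge and $g$ is complex-affine.

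Suppose instead that $|U\setminus U_r|\ge\eta$ along a subsequence, where $0<\eta\le\pi/2$. Inserting a projection onto a larger parallel half-plane just before $P_j$ does not change $f$. By continuity of area, we may therefore assume $|U\setminus U_k|=\eta$ for some $k$.

The convex set $U_k$ has area at least $\pi/2$ and perimeter at most $2\pi$. The inradius of a planar convex body is at least its area divided by its perimeter. Thus, $U_k$ contains an open disc of radius $\frac14$, with center $z_0$.

*2) A vector field along the fibers.* Set $\nu(z)=\nu_j$ if $j\le k$ is the first index with $z\notin H_j$. Set $\nu(z)=0$ if there is no such index. This field has three properties.

(a) On $U\setminus U_k$, we have $\langle\nu(z),z-z_0\rangle\ge\frac14$.

(b) The derivative of $f$ in the direction $\nu$ is zero almost everywhere.

(c) Every compactly supported Lipschitz function $\psi\ge0$ satisfies $\int\langle\nu,\nabla\psi\rangle\le0$.

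Property (a) holds because $H_j$ contains the disc about $z_0$ and excludes $z$. For (b), in the interior of the region with first index $j$, the maps $P_1,\dots,P_{j-1}$ are the identity and $P_j$ is locally constant along $\nu_j$.

We prove (c) for any list of half-planes by induction on its length. The empty list is trivial. Let $\nu'$ be the field of $H_2,\dots,H_k$, and put
$$\theta=\min\{1,\operatorname{dist}(\cdot,\mathbb C\setminus H_1)/\varepsilon\}.$$
By induction, $\int\langle\nu',\nabla(\theta\psi)\rangle\le0$. Since $\nu_1$ is constant, $\int\langle\nu_1,\nabla((1-\theta)\psi)\rangle=0$. Adding these gives
$$\int\langle\theta\nu'+(1-\theta)\nu_1,\nabla\psi\rangle\le\int\psi\,\langle\nu_1-\nu',\nabla\theta\rangle\le0.$$
The last inequality holds because $\nabla\theta$ is $0$ or $-\nu_1/\varepsilon$, and $|\nu'|\le1$. Letting $\varepsilon\to0$ proves (c).

*3) Contradiction with injectivity.* Choose $\delta\in(0,\frac13)$ so that the annulus $1-3\delta<|z|<1$ has area at most $\eta/2$. Since $g$ has a continuous inverse on $g(\overline U)$, there is a smooth Lipschitz map $G:\mathbb C\to\mathbb C$ with $|G(g(z))-z|\le\delta/4$ on $\overline U$.

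Put $F=G\circ f$. By convergence in measure, the set
$$U'=\{z\in U:|F(z)-z|<\delta/2\}$$
satisfies $|U\setminus U'|\to0$.

Fix smooth cutoffs $\chi,\beta:\mathbb C\to[0,1]$. Let $\chi$ equal one for $|z|\le1-2\delta$ and zero for $|z|\ge1-\delta$. Let $\beta$ equal one for $|z|\le\delta/2$ and zero for $|z|\ge\delta$. The function
$$\psi(z)=\tfrac12\,\chi(F(z))\,\beta(z-F(z))\,|z-z_0|^2$$
is nonnegative, Lipschitz, and supported in $\overline U$.

By (b), no derivative of $F$ contributes to $\langle\nu,\nabla\psi\rangle$. This quantity is therefore bounded by a constant independent of the network. On $U'$, it equals $\chi(F)\langle\nu,z-z_0\rangle$, which is nonnegative. By (a), it is at least $\frac14$ on the part of $U'\setminus U_k$ where $|z|\le1-3\delta$. Hence,
$$\int\langle\nu,\nabla\psi\rangle\ge\eta/8-o(1),$$
which contradicts (c). ∎

### E. Proofs of Theorem 4 and Proposition 1

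*Proof of Theorem 4.* We follow the encoder-decoder scheme of [3]. It suffices to approximate a continuous, compactly supported $g$. Choose disjoint short closed intervals $I_0,\dots,I_{L-1}$ such that the cubes formed from them carry all but an arbitrarily small part of $\mu$. Let $\gamma$ be real and piecewise affine, with value $l$ on $I_l$. Let $S$ exceed the diameter of the union of the intervals.

Pad the input with zero neurons. List the real coordinates of $z_2,\dots,z_n$ as $x_1,\dots,x_{2n-2}$. Transfer each into $z_1$ with the function $SL^{t-1}\gamma(x_t)$. All other neurons are now zero. Different cubes are mapped to different rectangles of a product of two finite families of disjoint closed intervals.

By (5), we can give each rectangle its own constant code. Copy the code to $m$ neurons, and use Lemma 3 in each to output the value of $g$ at the center of the cube. Clip the result to a fixed box containing the range of $g$. Uniform continuity controls the error on the cubes, and clipping controls it elsewhere.

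Conversely, a CVNN of width $w$ is a ReLU RVNN of width $2w$. Such RVNNs are dense in $L^s([0,1]^{d_x};\mathbb R^{d_y})$ only if $2w\ge\max\{d_x,d_y\}$ [5, Thm. 1]. Thus, $w\ge\max\{n,m\}$. For $n=m=1$, Theorem 3 with $g(z)=\bar z$ excludes $w=1$. ∎

*Proof of Proposition 1.* Use the same intervals. The function $\xi=y+S\gamma(x)$ sends different squares into disjoint closed intervals. A nondecreasing piecewise affine $\gamma'$ collapses these intervals to distinct codes. Lemma 3 and clipping then give a continuous decoder of width one. It remains to approximate $\xi$ and $\gamma'$ locally uniformly.

Let the first affine map form $\zeta=x+i\varepsilon y$. For real $\alpha$, apply (4) with $v=1-i\varepsilon\alpha$ and $\ell(\zeta)=\zeta/v$. As $\varepsilon\to0$, its action tends locally uniformly to
$$(x,y)\mapsto(x,y)-(x-t)_+(1,-\alpha).$$
These are the steps in the proof of Lemma 2. Composing them and taking the imaginary part therefore approximates $\xi$, after rescaling and translation. Finally, $\gamma'$ is a locally uniform limit of strictly increasing piecewise affine maps. Each of these is a composition of affine maps and maps (8). ∎

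### F. Proof of Theorem 5

The constant estimate $0$ gives both upper bounds.

*1) Worst-case error at width two.* Let $A$ be the linear part of the first layer. Choose $v\in\mathbb C^3\setminus\{0\}$ with $A\sum_lv_l\mathbf c_l=0$. We have
$$h(q+d)-h(q-d)=2i\sum_l\mathbf c_l\,e^{i\langle\kappa_l,q\rangle}\sin\langle\kappa_l,d\rangle.\tag{12}$$
We choose $d$ and $q$ so that the coefficients in (12) are proportional to $v$.

For any $d_0$ and each $l$, take a nearest line of the family $\langle\kappa_l,d\rangle\in\pi\mathbb Z$. The pairwise intersections of these three lines lie within a distance $C_3$ of $d_0$, where $C_3$ depends only on the wave vectors. Suppose $|d_0|>C_3$. The three sines vanish together only at $0$. Thus, the lines bound a nondegenerate triangle, on which the map
$$d\mapsto\frac{(|\sin\langle\kappa_l,d\rangle|)_{l=1}^3}{\sum_l|\sin\langle\kappa_l,d\rangle|}$$
is continuous. It sends side $l$ into the face $\{x_l=0\}$ of the probability simplex. It has degree $\pm1$ on the boundary and is therefore onto. Some $d$ in the triangle makes the absolute values of the coefficients proportional to the $|v_l|$.

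The $\kappa_l$ are distinct points on a circle, so $\kappa_2-\kappa_1$ and $\kappa_3-\kappa_1$ are linearly independent over $\mathbb R$. After enlarging $C_3$, we can thus match the relative phases with some $|q|\le C_3$.

For large $R$, take $d_0=(R/2-2C_3)(1+i)$. Then $q\pm d\in\Omega$, and the network gives the same estimate at both positions. One of the two errors is at least $|d|\ge R/\sqrt2-4C_3$.

*2) MSE at width one.* Write $Kp=(\langle\kappa_l,p\rangle)_l$, so that $K$ has range $\lambda^\perp\subset\mathbb R^3$. Every width-one estimate has the form $F(u(Kp))$, with $F$ continuous and $u(\theta)=\sum_la_le^{i\theta_l}$. By projecting onto $\Omega$ and mollifying, it suffices to consider smooth $F$ with values in $\Omega$.

Put $g=F\circ u/R$. This function is $2\pi$-periodic in each variable and satisfies $|g|\le1$. Expanding the square shows that the MSE is at least $R^2(\frac16-2|I(g)|)$, where
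$$I(g)=\int_{[-1/2,1/2]^2}g(RKx)\,\bar x\,dx.$$
We prove that $I(g)\to0$ uniformly in $F$ and $a$.

For $b\in\mathbb C^3$, define the vector field
$$V_l(\theta)=\Im\big(b_le^{i(\theta_{l+2}-\theta_{l+1})}\big),$$
with indices modulo three. There is a unit vector $b$ for which $V\cdot\nabla g=0$. Indeed, $b_l=\bar a_{l+1}a_{l+2}$ gives $V=\nabla\Re u\times\nabla\Im u$, and we normalize this $b$ if it is nonzero. Otherwise, some $a_l$ is zero, and we take $b=e_l$.

Write $V=\sigma\lambda+KV'$, where $\sigma=\lambda\cdot V$. The functions $\sigma,V'$ and their derivatives are bounded uniformly in $b$. For every $\theta$, the function $q\mapsto\sigma(\theta+Kq)$ is a sum of sinusoids with pairwise nonparallel frequencies. Their amplitudes $|\lambda_lb_l|$ are not all zero, so this function is nonzero almost everywhere.

Fix a smooth, compactly supported probability density $\chi$ on $\mathbb C$. Put $\omega_\delta=\sigma^2/(\sigma^2+\delta)$ and
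$$G(\theta)=\int\chi(q)\,g(\theta+Kq)\,dq,\qquad G_\delta(\theta)=\int\chi(q)\,(\omega_\delta g)(\theta+Kq)\,dq.$$
The difference $|G-G_\delta|$ is at most $\int\chi(q)(1-\omega_\delta)(\theta+Kq)\,dq$. This bound is continuous on the compact set of unit vectors $b$ and phases $\theta$, and it decreases to zero as $\delta\downarrow0$. By Dini's theorem, $G_\delta\to G$ uniformly in $\theta$, $a$, and $F$.

Next, $G_\delta$ has a Lipschitz constant independent of $a$, $F$, and $R$. A derivative along the range of $K$ can be moved onto $\chi$. For the derivative along $\lambda$, the identity $V\cdot\nabla g=0$ gives
$$\omega_\delta\,\partial_\lambda g=-\frac{\sigma}{\sigma^2+\delta}\,(KV')\cdot\nabla g.$$
The right side differentiates $g$ only along the range of $K$. Integration by parts in $q$ removes that derivative and leaves a bound depending only on $\delta$, $\chi$, and the wave vectors.

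Consequently, $G_\delta$ is uniformly within $\delta$ of a Fejér mean whose order is independent of $a$, $F$, and $R$. Its coefficients have modulus at most one. The constant term contributes zero to $I$. For each $j\in\mathbb Z^3\setminus\{0\}$, rational independence gives $\sum_lj_l\kappa_l\ne0$, so $I(e^{ij\cdot\theta})\to0$ as $R\to\infty$.

Finally, shifting $x$ by $q/R$ shows that $|I(g)-I(G)|=O(1/R)$ uniformly. Letting $R\to\infty$ and then $\delta\to0$ proves the claim. ∎

## References

[1] H. Yu, Y. Liu, and M. Chen, "Complex-valued neural network based federated learning for multi-user indoor positioning performance optimization," arXiv:2403.00665, 2024.

[2] B. Hanin and M. Sellke, "Approximating continuous functions by ReLU nets of minimal width," arXiv:1710.11278, 2017.

[3] S. Park, C. Yun, J. Lee, and J. Shin, "Minimum width for universal approximation," in *Proc. ICLR*, 2021.

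[4] Y. Cai, "Achieve the minimum width of neural networks for universal approximation," in *Proc. ICLR*, 2023.

[5] N. Kim, C. Min, and S. Park, "Minimum width for universal approximation using ReLU networks on compact domain," in *Proc. ICLR*, 2024.

[6] P. Geuchen, T. Jahn, and H. Matt, "Universal approximation with complex-valued deep narrow neural networks," arXiv:2305.16910, 2023.

[7] T. Sauer, J. A. Yorke, and M. Casdagli, "Embedology," *Journal of Statistical Physics*, vol. 65, 1991.

[8] K. Barański, Y. Gutman, and A. Śpiewak, "A probabilistic Takens theorem," *Nonlinearity*, vol. 33, 2020.

[9] J. Schmidt-Hieber, "Deep ReLU network approximation of functions on a manifold," arXiv:1908.00695, 2019.

[10] T. Nagler and S. Langer, "Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension," arXiv:2602.03539, 2026.

[11] D. Yarotsky, "Optimal approximation of continuous functions by very deep ReLU networks," in *Proc. COLT*, 2018.

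[12] C. Liu and M. Chen, "ReLU network with width $d+O(1)$ can achieve optimal approximation rate," in *Proc. ICML*, 2024.

[13] G. Vardi, G. Yehudai, and O. Shamir, "On the optimal memorization power of ReLU neural networks," in *Proc. ICLR*, 2022.

[14] P. L. Bartlett, V. Maiorov, and R. Meir, "Almost linear VC-dimension bounds for piecewise polynomial networks," *Neural Computation*, vol. 10, 1998.

[15] J. W. Siegel, "Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces," *Journal of Machine Learning Research*, vol. 24, 2023.

[16] M. Anthony and P. L. Bartlett, *Neural Network Learning: Theoretical Foundations*, Cambridge University Press, 1999.
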